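# Plurality Dynamics and Monotonicity in the Sample Size: The $h$-Majority Hierarchy Conjecture Is False

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $h$-Majority, each of $n$ agents repeatedly samples $h$ agents and adopts the most frequent opinion in its sample. Berenbrink et al. conjectured in 2017 that these processes form a hierarchy, in which $(h+1)$-Majority always reaches consensus stochastically faster than $h$-Majority. This has since been proved for two opinions. We show that it is false in general. With three opinions and eight agents, the probability of consensus within two rounds can be strictly decreasing in $h$ for all large $h$. The failure also persists in large populations. For a fixed number of opinions, every large odd $h$, and $n\to\infty$, there are configurations from which $(h+1)$-Majority finishes strictly later with probability tending to one. Both results come from a first-order expansion in the probability of a rare outcome, the device with which Loog, Viering, and Mey showed that more data can hurt empirical risk minimizers.

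## 1 Introduction

Majority dynamics are among the simplest ways for anonymous agents to reach agreement [1]. In every round, each agent polls $h$ randomly chosen agents and takes over the opinion it hears most often. The rule requires no coordination and almost no memory. It is studied both as a primitive for distributed computing and as a model of opinion formation. The main quantity of interest is the number of rounds until one opinion remains.

A larger poll identifies the leading opinion more reliably, so one expects it to speed up agreement. Berenbrink, Clementi, Elsässer, Kling, Mallmann-Trenn, and Natale [2] made this precise. They conjectured that, for every $h$, the processes with poll sizes $h$ and $h+1$ can be coupled so that the second never has more surviving opinions than the first. In particular, its consensus time would be stochastically smaller. The conjecture was confirmed for two opinions [3]. To our knowledge, it has remained open for three or more.

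Section 3 states the conjecture together with two weaker versions. Section 4 contains the main contribution, which is that all three are false. It also identifies situations in which larger polls do help, and these delimit the counterexamples. Section 5 gives some numbers on the size of the effect, and Section 6 discusses what is left open. All proofs are in the appendix. We begin, in Section 2, with the earlier work on the conjecture and the results on learning curves from which our approach derives.

## 2 Earlier Work and How Ours Relates to It

We first cover the results that support a hierarchy and then those that suggest where it may break.

### 2.1 The Case for a Hierarchy

The case $h=3$ has been analyzed in great detail [2, 4, 5, 6]. For general $h$, Becchetti et al. [4] limit the speedup that larger polls can bring, and d'Amore et al. [7] give upper bounds on the consensus time. Such bounds hold up to constant factors at best, so they do not compare $h$ with $h+1$.

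Two exact comparisons are known. Berenbrink et al. [2] couple 3-Majority with the voter model, which coincides with 1-Majority and 2-Majority. This settles $h\le2$. They also show that their majorization argument does not extend to larger $h$, which rules out a proof technique but leaves the conjecture intact. Berenbrink, Coja-Oghlan, Gebhard, Hahn-Klimroth, Kaaser, and Rau [3] prove the stochastic ordering for every $h$ and every initial configuration with two opinions. This is the closest earlier work.

### 2.2 Larger Samples That Hurt

An agent that takes a plurality vote is an empirical risk minimizer for the 0-1 loss, with a training set of size $h$. Loog, Viering, and Mey [8] showed that empirical risk minimizers can deteriorate when given one more observation, at any sample size. They give one outcome a small probability $q$ and expand the expected performance at $q=0$. Only samples that contain the rare outcome at most once contribute to first order, and the sign of the resulting coefficient decides the matter.

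This does not give a counterexample for a single agent, because the plurality vote has a monotone learning curve [9]. In $h$-Majority, however, the outputs of one round are the training data of the next. We apply the expansion of [8] to those outputs. The rare outcome is that an agent adopts an opinion that has no chance of winning. Larger polls suppress this mistake, while its first-order effect on the later rounds turns out to be *beneficial*. In our second construction, the mistaken agents act as abstainers. That abstention by poorly informed voters can improve a vote is a familiar idea in voting theory [10].

Our results go beyond the above in three ways. First, they refute the conjecture itself, and do so with the smallest possible number of opinions and of rounds. Second, they show that it fails with high probability when $h$ and the number of opinions are constants and $n$ grows. Third, they show that even the expected consensus times are not ordered.

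## 3 The Hierarchy

We fix the notation and then state the properties under study.

### 3.1 Preliminaries

There are $n$ agents and $k$ opinions. A configuration is the vector $x$ of shares of the opinions. It lies in the probability simplex $\Delta_k$ and its entries are multiples of $1/n$. In each round, all agents simultaneously and independently draw $h$ agents, uniformly and with replacement. Each adopts a most frequent opinion of its sample, breaking ties uniformly at random.

For $p\in\Delta_k$, let $F_{h,i}(p)$ be the probability that opinion $i$ is adopted on the basis of $h$ independent draws from $p$. This defines a polynomial map $F_h:\Delta_k\to\Delta_k$, whose $t$-th iterate we denote by $F_h^t$. Given the configuration $X_t$, the vector $nX_{t+1}$ is multinomial with parameters $n$ and $F_h(X_t)$. The consensus time $T_h$ is the first $t$ at which only one opinion is present. Consensus is absorbing.

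With two opinions, an opinion of share $y$ is adopted with probability
$$f_h(y):=\mathbb P(\mathrm{Bin}(h,y)>h/2)+\tfrac12\,\mathbb P(\mathrm{Bin}(h,y)=h/2).$$
We have
$$f_{2j}=f_{2j-1},\qquad F_{h,i}(p)\ge f_h(p_i),\qquad 1-F_{h,i}(p)\le f_h(1-p_i).\tag{1}$$
The well-known first identity follows by discarding one of the $2j$ draws at random. The first inequality holds because an opinion with exactly half of the draws ties with at most one other. The second restates it, since $f_h(1-y)=1-f_h(y)$.

Coupling the draws shows that $F_h$ is $h$-Lipschitz in the $\ell_1$-norm. Together with Hoeffding's inequality, this gives, for fixed $k,h,t$ and $\delta>0$,
$$\mathbb P\big(\|X_t-F_h^t(X_0)\|_1>\delta\big)=e^{-\Omega(n)},\tag{2}$$
uniformly in $X_0$. Logarithms are natural.

### 3.2 Degrees of Hierarchy

In all comparisons, the two processes start from the same configuration $x$. The strongest property is the following.

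**Definition 1 (pathwise hierarchy).** The pathwise hierarchy holds at $(x,h)$ if the two processes can be coupled so that $(h+1)$-Majority never has more surviving opinions than $h$-Majority.

Such a coupling orders the consensus times, so it implies the next property.

**Definition 2 (stochastic hierarchy).** The stochastic hierarchy holds at $(x,h)$ if $\mathbb P(T_{h+1}\le t)\ge\mathbb P(T_h\le t)$ for all $t$.

The conjecture of [2] is that both always hold. One might be willing to excuse violations that are tiny or that occur only in small populations. This leads to a much more modest demand.

**Definition 3 (weak hierarchy).** The weak hierarchy holds for $(k,h)$ if
$$\limsup_{n\to\infty}\ \max_x\ \big(\mathbb E\,T_{h+1}-\mathbb E\,T_h\big)\le0,$$
where $x$ ranges over the configurations of $n$ agents with at most $k$ opinions.

## 4 Theoretical Results

We show that the stochastic hierarchy, and hence the pathwise one, fails for every large $h$. The weak hierarchy fails for every large odd $h$.

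### 4.1 Where Larger Polls Do Help

We start with two positive statements. Their proofs use standard ideas, and they tell us where not to look for counterexamples.

**A single round.** The first is an instance of the classical optimality of natural selection rules [11].

**Theorem 1.** *For every $p$ and $h$, the vector $F_{h+1}(p)$ majorizes $F_h(p)$. In particular, $\mathbb P(T_{h+1}\le1)\ge\mathbb P(T_h\le1)$ from every configuration.*

**A clear leader.** Once an opinion has an absolute majority, the others vanish doubly exponentially fast (cf. [12]). We need this fact with a precision of one round.

**Lemma 1.** *Fix $k$, $h\ge3$, $y^*>0$, and $\varepsilon>0$ with $(1+\varepsilon)y^*\le\frac12$. Put $j=\lceil h/2\rceil$. For $n>1/y^*$, there are an integer $s_n$ and a number $y_n\in(f_h(y^*),y^*]$ with $f_h^{s_n}(y_n)=1/n$. They satisfy $s_n=\log\log n/\log j+O(1)$, and the following hold uniformly in the initial configuration.*

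*(a) If $1-x_1\le y_n/(1+\varepsilon)$, then $\mathbb P(T_h>s_n)\to0$. If moreover $h\ge7$, then $\mathbb E\,T_h\le s_n+o(1)$.*

*(b) If $x_1,x_2\ge(1+\varepsilon)y_n$, then $\mathbb P(T_h\le s_n)=o(1/s_n)$.*

**Theorem 2.** *Fix $k$, $h\ge3$, and $\delta>0$. There is a constant $C$ such that, uniformly over the configurations with $x_1-\max_{i>1}x_i\ge\delta$ and $x_2\ge\delta$,*
$$\mathbb P\left(\left|T_h-\frac{\log\log n}{\log\lceil h/2\rceil}\right|\le C\right)\to1 .$$

**Remark 1.** From such configurations, going from an even $h$ to $h+1$ saves an unbounded number of rounds as $n\to\infty$. Going from an odd $h$ to $h+1$ changes the consensus time by a bounded amount.

### 4.2 Where They Don't

Both constructions have two front-runners and give each agent a small probability of adopting some other opinion. The first rests on the following counterpart of the expansion in [8, Lemma 1].

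**Lemma 2.** *Start from $x=(a,a,c)$ with $a,c>0$, and let $q_h:=F_{h,3}(x)$. Let $u_l(h)$ be the probability that $T_h\le2$, given that exactly $l$ agents hold opinion 3 after the first round. Then*
$$\big|\,\mathbb P(T_h\le2)-u_0(h)-nq_h\,(u_1(h)-u_0(h))\,\big|\le n^2q_h^2 .$$

So if a single dissenter is useful, in the sense that $u_1>u_0$, then making dissenters rarer can be harmful.

**Three opinions and two rounds.** When $n$ is even, a single dissenter is useful because it prevents an exact tie between the front-runners.

**Theorem 3.** *Let $n\in\{8,14,20,\dots\}$, and let three opinions be held by $\frac{n+1}3$, $\frac{n+1}3$, and $\frac{n-2}3$ agents. Then, for all sufficiently large $h$,*
$$\mathbb P(T_{h+1}\le2)<\mathbb P(T_h\le2).$$

**Remark 2.** By [3], no counterexample to the stochastic hierarchy has fewer opinions. By Theorem 1, none uses fewer rounds.

**Fixed poll size and many agents.** In Theorem 3 the poll is larger than the population and the violation is small. To remove both features, we replace the third opinion by a crowd of $k-2$ opinions that trail the two front-runners slightly.

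An agent joins the crowd only if both front-runners do unusually badly in its sample. In that case their counts are typically close, so a choice between them would have been nearly a coin flip. In the next round, the members of the crowd act as abstainers. They take little signal out of the contest between the front-runners, but they do take out noise.

The following quantities describe this in the Gaussian limit. Let $Z_1,\dots,Z_k$ be independent standard normal variables, and let $\mu>0$ be the standardized lead of the front-runners over the crowd. Put
$$A_\mu:=\Big\{\max(Z_1,Z_2)+\mu>\max_{i\ge3}Z_i\Big\},\qquad W(\mu):=\mathbb P(A_\mu),$$
$$B(\mu):=\mathbb E\big[|Z_1-Z_2|\,1_{A_\mu}\big],\qquad S(\mu):=\frac{\mu B(\mu)}{\sqrt{W(\mu)}}.$$
Suppose that all differences between the shares are proportional to $\mu$. We will see that the gap between the front-runners two rounds later is then proportional to $S(\mu)$. This function need not be increasing.

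**Lemma 3.** *For every sufficiently large $k$, there are $0<\mu<\mu'$ with $S(\mu)>S(\mu')$.*

Near a $k$-fold tie, $(h+1)$-Majority magnifies all differences slightly faster than $h$-Majority. We can therefore arrange that it arrives at $\mu'$ just when $h$-Majority arrives at $\mu$. It is then overtaken.

**Lemma 4.** *There are $k$ and $h_0$ with the following property. For every $h\ge h_0$, there are an integer $t$ and numbers $\delta>0$ and $\varepsilon\in(0,h^{-2}]$ such that, for every $y\in\big[\frac{1-h^{-1}}2,\frac{1-h^{-2}}2\big]$, some $p\in\Delta_k$ with $p_1-\max_{i>1}p_i\ge\delta$ and $p_2\ge\delta$ satisfies*
$$1-F_h^t(p)_1\le y-\varepsilon\qquad\text{and}\qquad F_{h+1}^t(p)_1\ge F_{h+1}^t(p)_2\ge y+\varepsilon .$$

For odd $h$ we have $f_{h+1}=f_h$, so the larger poll cannot make up the lost ground. This gives the main result.

**Theorem 4.** *There are $k$ and $h_0$ such that the following holds for every odd $h\ge h_0$. For all sufficiently large $n$, there are a configuration with $k$ opinions and a time $t_n$ such that, as $n\to\infty$,*
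$$\mathbb P(T_h\le t_n)\to1,\qquad \mathbb P(T_{h+1}\le t_n)\to0,\qquad \mathbb E\,T_{h+1}\ge\mathbb E\,T_h+1-o(1).$$
*In particular, the weak hierarchy fails for $(k,h)$, and $T_{h+1}>T_h$ with probability tending to one under every coupling.*

**Remark 3.** These configurations have a unique leader that is ahead by $\Omega(n)$ agents, and they fall under Theorem 2. Within that class, Remark 1 shows that $h$ has to be odd and that the delay cannot grow with $n$.

## 5 Numerical Illustration

The numbers in this section are evaluations of closed formulas. No proof depends on them.

For $n=8$, Theorem 3 starts from the counts $(3,3,2)$. As $h\to\infty$, we have $u_0(h)\to1-\frac{70}{256}\cdot\frac{127}{128}\approx0.729$ and $u_1(h)\to1$. Hence $\mathbb P(T_h\le2)\approx0.729+2.17\,q_h$ for large $h$. The limit is approached from above, so agents who know the configuration exactly are less likely to agree within two rounds than agents with a large finite poll.

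In Lemma 3, the best opinion of a large crowd acts as a fixed threshold $\theta$ that one of the front-runners has to pass. Let $\Phi$ be the standard normal distribution function. The crowd wins with probability $q=\Phi(\theta)^2$. Relative to its value without a crowd, $B/\sqrt W$ equals
$$\frac{\Phi(-\sqrt2\,\theta)+e^{-\theta^2/2}\,\Phi(\theta)/\sqrt2}{\sqrt{1-\Phi(\theta)^2}} .$$

| $\theta$ | $1$ | $0$ | $-0.5$ | $-1$ | $-1.5$ | $-2$ |
|---|---|---|---|---|---|---|
| $q$ | 0.708 | 0.250 | 0.095 | 0.025 | 0.0045 | 0.0005 |
| relative value | 0.8131 | 0.9856 | 1.0017 | 1.0021 | 1.0006 | 1.0001 |

Frequent mistakes are harmful, while rare ones bring a gain of up to about $0.2\%$. The last rounds of the process magnify this gain into a full round. Because the gain is so small, the constants $k$ and $h_0$ that our proof provides are enormous.

## 6 Discussion and Conclusion

The $h$-Majority processes do not form a hierarchy, whether pathwise, in distribution, or in expectation. A larger poll improves every single decision, in the strong sense of Theorem 1, and yet the population can take longer to agree.

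There is no conflict with bounds on the consensus time that improve with $h$. Those bounds leave room for a difference of one round, just as generalization bounds leave room for the nonmonotonic learning curves of [8]. What our results exclude is an exact comparison that carries results from one poll size to the next without loss.

Several questions remain. Our counterexamples need large $h$, and we do not know whether 4-Majority always beats 3-Majority. Theorem 4 needs many opinions, and we do not know whether the weak hierarchy holds for three. We have not treated the model in which agents update one at a time, nor the particular start in which all agents disagree. Finally, Theorem 2 suggests a repaired conjecture: is $T_{h+1}$ always stochastically smaller than $T_h+C$, for a universal constant $C$? By Theorem 4, such a constant has to be at least one.

## Proofs

Throughout, $\xi_1,\dots,\xi_h$ are the draws of one agent and $N_i$ is the number of them equal to $i$. We write $\nu$ for the number of opinions with maximal count. Given the sample, opinion $i$ is adopted with probability $\phi_i$, which equals $1/\nu$ if $N_i$ is maximal and $0$ otherwise. Thus $F_{h,i}(p)=\mathbb E_p\,\phi_i$.

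### Theorem 1

We first show that
$$p_i\ge p_{i'}>0\quad\Longrightarrow\quad F_{h,i}(p)\ge\frac{p_i}{p_{i'}}\,F_{h,i'}(p).\tag{3}$$
Put $r=p_i/p_{i'}$ and condition on the counts of all other opinions. This fixes $m=N_i+N_{i'}$. Let $\omega(l)$ be the value of $\phi_i$ when $N_i=l$. It vanishes for $l<m/2$ and for $l=0$. By symmetry, the conditional expectation of $\phi_i-r\phi_{i'}$ is a positive multiple of
$$\sum_{l\ge m/2}\binom ml\,\omega(l)\,\big(r^l-r^{m-l+1}\big).$$
Only a term with $m=2l\ge2$ can be negative. Its sum with the next term is
$$r^l(r-1)\left[\binom{2l}{l+1}\omega(l+1)-\binom{2l}{l}\omega(l)\right].$$
This is nonnegative, because $\binom{2l}{l+1}\ge\frac12\binom{2l}l$ and $\omega(l)\le\frac12\omega(l+1)$. This proves (3).

Now let $p_1\ge\dots\ge p_k$. By (3), the entries of $F_h(p)$ are in decreasing order too. It remains to show that $\sum_{i\le m}F_{h,i}(p)$ is nondecreasing in $h$ for every $m$.

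Draw a uniformly random permutation $\pi$ and give opinion $i$ probability $p_{\pi(i)}$. Consider the task of naming an $i$ with $\pi(i)\le m$ after seeing $h$ draws. The posterior weight of $\pi$ is proportional to $\prod_ip_{\pi(i)}^{N_i}$. Suppose that $N_i\ge N_{i'}$. Exchanging $\pi(i)$ and $\pi(i')$ maps the permutations with $\pi(i')\le m<\pi(i)$ bijectively to those with $\pi(i)\le m<\pi(i')$, and it does not decrease the weight. The plurality vote is therefore an optimal rule for this task, and its success probability is $\sum_{i\le m}F_{h,i}(p)$. The optimal success probability is nondecreasing in $h$, since a draw can be ignored.

Finally, $\mathbb P(T_h\le1)=\sum_iF_{h,i}(x)^n$ is a Schur-convex function of $F_h(x)$. $\square$

### Lemma 1

Write $f=f_h=f_{2j-1}$, where $j\ge2$. We have
$$f'(y)=(2j-1)\binom{2j-2}{j-1}\big(y(1-y)\big)^{j-1}\le h,\qquad y^j\le f(y)\le(4y)^j.\tag{4}$$
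So $f$ is a strictly convex increasing bijection of $[0,\frac12]$. The backward orbit of $1/n$ increases to $\frac12$, and we take $y_n$ to be its last element not exceeding $y^*$. Write $s=s_n$ and $y^{(r)}=f^r(y_n)$.

After a bounded number of steps, $L_r:=\log(1/y^{(r)})$ lies between $4$ and a constant. By (4), we have $L_{r+1}\le jL_r$ and $L_{r+1}-3\ge j(L_r-3)$. Since $L_s=\log n$, it follows that $s=\log\log n/\log j+O(1)$. Also by (4), $y^{(r)}\ge y^{(s-1)}\ge n^{-1/2}/4$ for $r<s$.

The function $yf'(y)/f(y)$ is continuous and exceeds $1$ on $(0,\frac12]$, and it tends to $j$ at $0$. It is therefore at least $1+\eta$ for some $\eta>0$, which gives
$$f(Ry)\ge R^{1+\eta}f(y)\qquad\text{whenever }R\ge1\text{ and }Ry\le\tfrac12.\tag{5}$$
Choose $\kappa>1$ with $\kappa^2\le(1+\varepsilon)^\eta$ and $\kappa f(y^*)\le y^*$. Put $R_r=(1+\varepsilon)\kappa^r$. Then $R_r^{1+\eta}\ge\kappa R_{r+1}$ and $R_s=(\log n)^{O(1)}$. By convexity, $y^{(r)}\le\kappa^{-r}y^*$, so that $R_ry^{(r)}\le\frac12$.

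*Part (a).* Let $Y_r=1-X_{r,1}$, and suppose that $Y_r\le y^{(r)}/R_r$, as is the case for $r=0$. By (1) and (5), $nY_{r+1}$ is then conditionally binomial with success probability at most $y^{(r+1)}/(\kappa R_{r+1})$. For $r+1<s$ and large $n$, the Chernoff bound shows that $Y_{r+1}\le y^{(r+1)}/R_{r+1}$, except with probability at most $e^{-n^{1/3}}$. For $r+1=s$, the conditional mean of $nY_s$ is at most $1/R_s$. Hence
$$\mathbb P(T_h>s)\le 1/R_s+se^{-n^{1/3}}\to0 .$$

Let $h\ge7$, so that $j\ge4$. A binomial variable with mean at most $1$ exceeds $n^{1/5}$ with superpolynomially small probability. If $nY_s\le n^{1/5}$, then the conditional mean of $nY_{s+1}$ is at most $n(4n^{-4/5})^j=O(n^{-2})$. Thus $\mathbb P(T_h>s+1)=O(n^{-2})$.

We also need a crude bound for arbitrary configurations. Let $V_r=1-\|X_r\|_2^2$. Since $F_1$ is the identity, Theorem 1 gives $\|F_h(p)\|_2\ge\|p\|_2$. Therefore
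$$\mathbb E[V_{r+1}\mid X_r]=\big(1-\tfrac1n\big)\big(1-\|F_h(X_r)\|_2^2\big)\le\big(1-\tfrac1n\big)V_r .$$
Before consensus we have $V_r\ge1/n$. So $\mathbb P(T_h>r)\le ne^{-r/n}$, and
$$\mathbb E\,T_h=O(n\log n)\quad\text{from every configuration.}\tag{6}$$
In the situation of (a), the Markov property now gives
$$\mathbb E\,T_h\le s+\mathbb P(T_h>s)+\mathbb P(T_h>s+1)\,O(n\log n)=s+o(1).$$

*Part (b).* Let $i\in\{1,2\}$, and suppose that $X_{r,i}\ge R_ry^{(r)}$, as is the case for $r=0$. By (1) and (5), $nX_{r+1,i}$ is then conditionally binomial with success probability at least $\kappa R_{r+1}y^{(r+1)}$. As before, the inequality propagates up to $r=s-1$, except with probability at most $se^{-n^{1/3}}$. In the last step, opinion $i$ dies out with probability at most $e^{-R_s}$. Since $R_s\ge\kappa^s$,
$$\mathbb P(T_h\le s)\le2\big(e^{-R_s}+se^{-n^{1/3}}\big)=o(1/s).\qquad\square$$

### Theorem 2

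Apply Lemma 1 with $y^*=\delta/2$ and $\varepsilon=1$. Part (b) gives the lower bound on $T_h$.

For the upper bound, suppose that $p_1-p_i\ge\delta$ for all $i>1$. Direct counting gives $F_{3,1}(p)=p_1(1+p_1-\|p\|_2^2)$. By Theorem 1,
$$F_{h,1}(p)-p_1\ge p_1\sum_ip_i(p_1-p_i)\ge\delta^2(1-p_1).$$
By (3), the ratios $p_i/p_1$ do not increase under $F_h$. The leads $p_1(1-p_i/p_1)$ therefore remain at least $\delta$, and $1-F_h^t(x)_1\le(1-\delta^2)^t$. By (2), after a constant number $t$ of rounds we have $1-X_{t,1}\le f_h(y^*)/2$ with probability tending to one. Part (a) of Lemma 1 completes the proof. $\square$

### Lemma 2

After one round, the number of agents with opinion 3 is $\mathrm{Bin}(n,q_h)$. Hence $\mathbb P(T_h\le2)=Q(q_h)$, where
$$Q(q):=\sum_{l=0}^n\binom nlq^l(1-q)^{n-l}u_l(h).$$
We have $Q(0)=u_0(h)$ and $Q'(0)=n(u_1(h)-u_0(h))$. The second derivative is $n(n-1)$ times an average of second differences of the numbers $u_l(h)\in[0,1]$, so $|Q''|\le2n^2$. The claim follows from Taylor's theorem. $\square$

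### Theorem 3

Here $n$ is fixed, and constants may depend on it. The initial shares are $a=\frac{n+1}{3n}$ and $c=\frac{n-2}{3n}$. Put $r=c/a<1$ and $\rho=3ar^{1/3}$. Then
$$\rho^3=27a^2c=1-\frac3{n^2}-\frac2{n^3}<1 .$$

*The rare outcome.* Let $\mathbb E_u$ refer to $h$ uniform draws from the three opinions. A sequence of draws has probability $a^hr^{N_3}$ under $x$, and $\phi_3>0$ only if $N_3=\max_iN_i$. By symmetry,
$$q_h=\tfrac13(3a)^h\,\mathbb E_u\big[r^{\max_iN_i}\big]\le\rho^h .$$
One more uniform draw raises the maximum by one with probability $\nu/3$. Since $3a\big(1-\frac\nu3(1-r)\big)=1-(\nu-1)(a-c)$, we obtain
$$q_h-q_{h+1}=\tfrac13(a-c)(3a)^h\,\mathbb E_u\big[(\nu-1)\,r^{\max_iN_i}\big].$$
For $h\ge2$, the count vector $(m,m,h-2m)$ with $m=\lceil h/3\rceil$ has $\nu\ge2$. By Stirling's formula, its probability under uniform draws is $\Omega(1/h)$. Hence
$$q_h-q_{h+1}=\Omega(\rho^h/h).\tag{7}$$

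*No dissenter.* Given $l=0$, the $n$ agents hold opinions 1 and 2 according to independent fair coins. If they split evenly, the next round gives consensus with probability $2^{1-n}$. Otherwise, as $n$ is even, the minority has a share $y\le\frac12-\frac1n$. The Chernoff bound then gives $f_h(y)\le(4y(1-y))^{h/2}\le\rho_0^h$, where $\rho_0=(1-4/n^2)^{1/2}$. Therefore
$$u_0(h)=1-b+O(\rho_0^h),\qquad b:=\binom n{n/2}2^{-n}\big(1-2^{1-n}\big)>0 .$$
Note that $\rho_0^3\le1-4/n^2<\rho^3$.

*One dissenter.* Given $l=1$, an odd number $n-1\ge7$ of agents hold opinions 1 and 2, so there is a unique leader. By Hoeffding's inequality, $u_1(h)=1-O(\rho_1^h)$ for some $\rho_1<1$.

Applying Lemma 2 for $h$ and for $h+1$ yields
$$\mathbb P(T_h\le2)-\mathbb P(T_{h+1}\le2)=nb\,(q_h-q_{h+1})+O\big(\rho_0^h+(\rho\rho_1)^h+\rho^{2h}\big).$$
Each error term is exponentially smaller than $\rho^h$. By (7), the difference is positive for all large $h$. $\square$

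### Lemma 3

Let $\beta=\mathbb E|Z_1-Z_2|=2/\sqrt\pi>1.1$. For $\theta<0$, define
$$q(\theta)=\mathbb P\big(\max(Z_1,Z_2)\le\theta\big),\qquad m(\theta)=\mathbb E\big[|Z_1-Z_2|\ \big|\ \max(Z_1,Z_2)\le\theta\big],$$
$$\psi(\theta)=\frac{\beta-q(\theta)m(\theta)}{\sqrt{1-q(\theta)}} .$$
To first order in $q$, the difference $\psi-\beta$ equals $q(\beta/2-m)$. We show that it is positive when the event is rare enough.

Given $Z_i\le\theta$, the variable $\theta-Z_i$ has a density proportional to $e^{-|\theta|v-v^2/2}$ on $v>0$. This is an exponential density multiplied by a decreasing function, so the mean is at most $1/|\theta|$. Hence $m(\theta)\le2/|\theta|$. At $\theta=-4$ we have $m\le\frac12$ and $0<q<0.01$, so
$$\psi(-4)\ge\big(\beta-\tfrac q2\big)\big(1+\tfrac q2\big)=\beta+\tfrac q2\big(\beta-1-\tfrac q2\big)>\beta .$$
Since $\psi(\theta)\to\beta$ as $\theta\to-\infty$, there is a $\theta'<-4$ with $\psi(\theta')<\psi(-4)$.

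Let $b_k=\sqrt{2\log(k-2)}$. It is classical that $\max_{3\le i\le k}Z_i-b_k\to0$ in probability. For fixed $\theta$ and $k\to\infty$, dominated convergence therefore gives $W(b_k-\theta)\to1-q(\theta)$ and $B(b_k-\theta)\to\beta-q(\theta)m(\theta)$. Hence $S(b_k-\theta)/b_k\to\psi(\theta)$. For large $k$, we can thus take $\mu=b_k+4$ and $\mu'=b_k-\theta'$. $\square$

### Lemma 4

Fix $k\ge3$ and $\mu<\mu'$ as in Lemma 3. Asymptotic notation refers to $h\to\infty$. Its constants depend only on $k,\mu,\mu'$, and all estimates are uniform in $y$.

*Step 1: derivatives.* Let $v$ and $v'$ be vectors with zero sum, supported where $p$ is positive. Differentiating the product measure gives
$$\partial_vF_{h,i}(p)=\mathbb E_p\Big[\phi_i\sum_r\frac{v_{\xi_r}}{p_{\xi_r}}\Big],\qquad \partial_v\partial_{v'}F_{h,i}(p)=\mathbb E_p\Big[\phi_i\sum_{r\ne r'}\frac{v_{\xi_r}}{p_{\xi_r}}\frac{v'_{\xi_{r'}}}{p_{\xi_{r'}}}\Big].\tag{8}$$
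Put $\|v\|_p^2=\sum_iv_i^2/p_i$. The factors in the double sum have mean zero, so its second moment is at most $2h^2\|v\|_p^2\|v'\|_p^2$. Hence
$$|\partial_v\partial_{v'}F_{h,i}(p)|\le\sqrt2\,h\,\|v\|_p\|v'\|_p.\tag{9}$$

Let $u$ be the uniform vector, which is a fixed point of $F_h$, and let $M_h=\mathbb E_u\max_iN_i$. By symmetry, $\mathbb E_u[\phi_iN_i]=M_h/k$ and $\mathbb E_u[\phi_iN_{i'}]=(h-M_h)/(k(k-1))$ for $i'\ne i$. So (8) gives
$$\partial_vF_h(u)=\lambda_hv,\qquad\lambda_h:=\frac{kM_h-h}{k-1}.$$
By the central limit theorem, $\lambda_h=\Omega(\sqrt h)$. One more draw raises the maximum with probability $\nu/k$, so
$$\lambda_{h+1}-\lambda_h=\frac{\mathbb E_u\nu-1}{k-1}\in(0,1].$$
The difference is positive because a tie for the maximum is possible whenever $k\ge3$ and $h\ge2$. Thus $\lambda_{h+1}/\lambda_h$ exceeds $1$ and tends to $1$. Let $\tau=\tau(h)$ be the least integer with $(\lambda_{h+1}/\lambda_h)^\tau\ge\mu'/\mu$. Then
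$$(\lambda_{h+1}/\lambda_h)^\tau\to\mu'/\mu.\tag{10}$$

*Step 2: the starting point.* Consider the vectors
$$p(d,g)=\big(a+\tfrac g2,\ a-\tfrac g2,\ c,\dots,c\big),\qquad a-c=d,\quad 2a+(k-2)c=1 .$$
Here $d$ is the lead of the front-runners over the crowd, and $g$ is the gap between them. Their joint share is $w=2a$. By symmetry, $F_h$ and $F_{h+1}$ map this family into itself, and they map $g=0$ to $g=0$. Define
$$K=\sqrt{\frac k{2\pi}}\,\frac{S(\mu)}\mu,\qquad K'=\sqrt{\frac k{2\pi}}\,\frac{S(\mu')}\mu,\qquad z=1-2y,\qquad\gamma=\frac{2z}{h(K+K')}.$$
Then $K>K'>0$ and $z\in[h^{-2},h^{-1}]$, so $\gamma=O(h^{-2})$. We start from $p=p(d_0,g_0)$, with
$$d_0=\lambda_h^{-\tau}\frac{\mu}{\sqrt{hk}},\qquad g_0=\lambda_h^{-\tau}\gamma .$$
For fixed large $h$, both $p_2$ and $p_1-\max_{i>1}p_i=g_0$ are bounded below uniformly in $y$. This provides $\delta$. We write $d_r,g_r,w_r$ for the orbit of $p$ under $F_h$, and $d'_r,g'_r,w'_r$ for its orbit under $F_{h+1}$.

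*Step 3: the first $\tau$ rounds.* Suppose that $0<g\le d\le\frac1{4k}$. All entries of $p(d,g)$ are then at least $\frac1{2k}$. Let $F_h(p(d,g))=p(d^+,g^+)$. By (9) and Taylor's theorem, $d^+=\lambda_hd+O(hd^2)$. Also by (9), $\partial g^+/\partial g=\lambda_h+O(hd)$, and we integrate this from $g=0$. Since $\lambda_h=\Omega(\sqrt h)$, we obtain
$$d^+=\lambda_hd\,\big(1+O(\sqrt h\,d)\big),\qquad g^+=\lambda_hg\,\big(1+O(\sqrt h\,d)\big).$$

As long as $d_r$ and $g_r$ stay within a factor $2$ of $\lambda_h^rd_0$ and $\lambda_h^rg_0$, these estimates apply for $r<\tau$, and their relative errors add up to
$$O\Big(\sqrt h\,d_0\sum_{r<\tau}\lambda_h^r\Big)=O(1/\lambda_h)=o(1).$$
By induction, they do stay within that factor for large $h$. The same argument applies to $F_{h+1}$, because $\lambda_{h+1}^\tau d_0=O(h^{-1/2})$ by (10). We conclude that
$$d_\tau\sim\frac\mu{\sqrt{hk}},\qquad g_\tau\sim\gamma,\qquad d'_\tau\sim\frac{\mu'}{\sqrt{hk}},\qquad g'_\tau\sim\frac{\mu'}\mu\gamma.\tag{11}$$

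*Step 4: the front-runners leave the crowd behind.* We have $(\phi_1-\phi_2)(N_1-N_2)=(\phi_1+\phi_2)|N_1-N_2|$. Apply (8) and (9) with $v=v'=(\frac12,-\frac12,0,\dots,0)$. Whenever both front-runners have a share of at least $\frac1{2k}$, this gives
$$g^+=\frac gw\,\mathbb E_{p(d,0)}\big[(\phi_1+\phi_2)\,|N_1-N_2|\big]+O(hg^2).\tag{12}$$

Under both $p(d_\tau,g_\tau)$ and $p(d_\tau,0)$, the multivariate central limit theorem applies to the counts. By (11), their pairwise differences, divided by $\sqrt{h/k}$, converge jointly in law to the pairwise differences of
$$(Z_1+\mu,\ Z_2+\mu,\ Z_3,\dots,Z_k).$$
Ties have probability zero in the limit. Moreover, $|N_1-N_2|/\sqrt h$ is uniformly integrable, because $\mathbb E_{p(d,0)}(N_1-N_2)^2=hw\le h$. Using $w_\tau\to2/k$ and $hg_\tau=o(1)$, we get
$$w_{\tau+1}\to W(\mu),\qquad g_{\tau+1}\sim\gamma\,\frac{\sqrt{hk}}2\,B(\mu).$$

*Step 5: the crowd disappears.* Since $\mu>0$, we have $W(\mu)>2/k$. After round $\tau+1$, the front-runners therefore lead every other opinion by an amount bounded away from zero. By Hoeffding's inequality, the crowd wins a poll with probability $e^{-\Omega(h)}$, under both $p(d_{\tau+1},g_{\tau+1})$ and $p(d_{\tau+1},0)$. In particular, $1-w_{\tau+2}=e^{-\Omega(h)}$.

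By the central limit theorem and uniform integrability, the expectation in (12) is now asymptotic to $\sqrt{2hW(\mu)/\pi}$. Since $hg_{\tau+1}=o(1)$,
$$g_{\tau+2}\sim g_{\tau+1}\sqrt{\frac{2h}{\pi W(\mu)}}\sim\gamma h\sqrt{\frac k{2\pi}}\,\frac{B(\mu)}{\sqrt{W(\mu)}}=\gamma hK .$$
Steps 4 and 5 apply equally to $F_{h+1}$. By (11), they give $1-w'_{\tau+2}=e^{-\Omega(h)}$ and
$$g'_{\tau+2}\sim\frac{\mu'}\mu\,\gamma h\sqrt{\frac k{2\pi}}\,\frac{B(\mu')}{\sqrt{W(\mu')}}=\gamma hK' .$$

*Step 6: conclusion.* Put $t=\tau+2$ and $\sigma=(K-K')/(K+K')\in(0,1)$. By the choice of $\gamma$, we have $g_t\sim(1+\sigma)z$ and $g'_t\sim(1-\sigma)z$. Since $z\ge h^{-2}$, the exponentially small terms are $o(z)$. Therefore
$$1-F_h^t(p)_1=1-\frac{w_t+g_t}2=y-\Big(\frac\sigma2+o(1)\Big)z,$$
$$F_{h+1}^t(p)_2=\frac{w'_t-g'_t}2=y+\Big(\frac\sigma2+o(1)\Big)z .$$
Also $F_{h+1}^t(p)_1\ge F_{h+1}^t(p)_2$, because $g'_t>0$. The lemma follows with $\varepsilon=\sigma/(4h^2)$. $\square$

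### Theorem 4

Take $k$ and $h_0\ge7$ from Lemma 4, and fix an odd $h\ge h_0$. Let $t$ and $\varepsilon$ be as in that lemma. From here on, $n\to\infty$.

By (1), $f:=f_h=f_{h+1}$. Put $y^*=(1-h^{-2})/2$. Since $\varepsilon\le h^{-2}$, we have $(1+\varepsilon/2)y^*\le\frac12$. Lemma 1 thus applies with $y^*$ and $\varepsilon/2$, and it yields the *same* $y_n$ and $s_n$ for $h$ and for $h+1$.

Since $f(\frac12)=\frac12$ and $f'\le h$, we have $f(y^*)\ge(1-h^{-1})/2$. So $y_n$ lies in the interval of Lemma 4. Let $p$ be the vector which that lemma provides for $y=y_n$. Start both processes from a configuration $x$ with $\|x-p\|_1\le k/n$.

The number $t$ does not depend on $n$. By the Lipschitz property and (2), each of the following holds except with probability $e^{-\Omega(n)}$:

- under $h$-Majority, $1-X_{t,1}\le y_n-\varepsilon/2\le y_n/(1+\varepsilon/2)$;
- under $(h+1)$-Majority, $X_{t,1},X_{t,2}\ge y_n+\varepsilon/2\ge(1+\varepsilon/2)\,y_n$.

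Put $t_n=t+s_n$. By the Markov property, part (a) of Lemma 1 gives $\mathbb P(T_h\le t_n)\to1$. Part (b) gives $\mathbb P(T_{h+1}\le t_n)=o(1/s_n)$.

For the expectations, use part (a) once more, together with (6) on the exceptional event. This gives $\mathbb E\,T_h\le t_n+o(1)$. On the other hand,
$$\mathbb E\,T_{h+1}\ge(t_n+1)\,\mathbb P(T_{h+1}>t_n)=t_n+1-o(1).$$
Hence $\mathbb E\,T_{h+1}\ge\mathbb E\,T_h+1-o(1)$. $\square$
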